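# Robust Transfer in RL at the Optimal Price of the Mismatch

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much exploration a target task still needs when knowledge is transferred from source tasks of unknown similarity. For episodic tabular MDPs and solved sources satisfying a dominance condition, we show that the cost depends only on the unknown set $\mathcal F$ of state-action pairs on which all sources are wrong. One efficient algorithm has regret $\tilde O\big(\sum_{z\in\mathcal F}(\frac{H^2}{\Delta(z)\vee\Delta_{\min}}+H^2)\big)\log K$ and, simultaneously, $\tilde O(H\sqrt{|\mathcal F|K}+H^2|\mathcal F|)$. The numbers of states and actions enter only through a logarithm, and both leading terms are optimal up to logarithmic factors.

Without any source, the same analysis gives finite-time regret $\tilde O\big(\sum_{\Delta(z)>0}(\frac{H^2}{\Delta(z)}+H^2)\big)\log K$ when optimal actions are unique. Earlier bounds paid either $H^5$ in place of $H^2$ or an extra term proportional to $S/\Delta_{\min}$. Finally, in Tiered RL, where sources and target are learned in parallel, we obtain this rate in every source, while the target pays $\log K$ only on non-transferable states.

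## 1 Introduction

Knowledge transfer in Reinforcement Learning (RL) is meant to spare a target task the exploration that has already been done elsewhere. If a simulator is wrong in ten places, learning the real system should cost about as much as learning an MDP with ten state-action pairs. The difficulty is that the learner does not know which places these are, or how many there are.

Huang and He [1] studied robust transfer in the Tiered RL framework of [2]. Under a condition called Optimal Value Dominance (OVD), they obtain constant regret on part of the state space. However, their constant is of order $S^3H^5/(\lambda^2\Delta_{\min}^2)$, where $\lambda$ is a reachability threshold, and every remaining pair costs a factor polynomial in $S$ more than it should. Even without a source, the known finite-time gap-dependent bounds do not match the lower bounds. We therefore ask: **can the target pay only for the part of the problem that the sources get wrong, and pay the optimal price for that part?**

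**Our first contribution** is a positive answer for solved sources (Thm. 4.1). It covers source models, value predictions and any combination of them. The regret is that of an optimal algorithm for an MDP consisting of the mismatched pairs alone. Sec. 3 gives matching lower bounds.

**Our second contribution** is the optimal gap-dependent rate for learning without a source (Thm. 4.3). The table lists the factors multiplying $\log K$, in the worst case over variances and up to logarithms of the other parameters. The sums run over suboptimal pairs. $Z_{\rm opt}$ is the set of optimal pairs, so $|Z_{\rm opt}|$ is at least the number of states. $Z_{\rm mul}$ contains only the tied optimal pairs.

| | Gap term | $\Delta_{\min}$ term | Additive term |
|---|---|---|---|
| Simchowitz and Jamieson [3] | $\sum H^3/\Delta$ | $H^3\lvert Z_{\rm opt}\rvert/\Delta_{\min}$ | $SAH^4(S\vee H)$ |
| Xu, Ma and Du [4] | $\sum H^5/\Delta$ | $H^5\lvert Z_{\rm mul}\rvert/\Delta_{\min}$ | $SA\,\mathrm{poly}(H)$ |
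| Chen et al. [5] | $\sum H^2\log K/\Delta$ | $H^2\lvert Z_{\rm opt}\rvert/\Delta_{\min}$ | $SAH^4(S\vee H)$ |
| **Thm. 4.3** | $\sum H^2/\Delta$ | $H^2\lvert Z_{\rm mul}\rvert/\Delta_{\min}$ | $SAH^3$ |
| Lower bound | $\sum H^2/\Delta$ | $H^2\lvert Z_{\rm mul}\rvert/\Delta_{\min}$ | |

**Our third contribution** concerns parallel transfer from many sources (Thm. 5.1). Both tiers attain the optimal rate, and the polynomial dependence on reachability in [1] becomes logarithmic.

### 1.1 Closely Related Work

Jiang [6] showed that a simulator with a single wrong pair can be useless. Under further conditions he gave polynomial PAC bounds independent of the size of the state-action space. Thm. 4.1 gives optimal regret rates for this kind of problem. Golowich and Moitra [7] bound the regret of Q-learning with predictions through a set of badly predicted pairs. Their powers of $H$ are larger, but they also retain sublinear regret for arbitrary predictions, which we do not address. Recent work treats offline data with shifted dynamics [8] and one-step Bellman corrections between tasks [9].

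In gap-dependent RL, the term $S/\Delta_{\min}$ is unavoidable for optimistic algorithms [3]. It was removed in [4], whose analysis is revisited in [10]. The recent variance-aware bounds [5, 11] retain it. Instance-optimal algorithms [12] have a sharper leading constant but large lower-order terms.

We borrow several ideas. Rolling out through states whose best action is known, and playing the action with the widest interval, are from [4]. Clipping is from [3], and our variance parameter is a variant of the one in [5]. Our estimator combines the reference-advantage decomposition [13] with the telescoping sum of multilevel Monte Carlo [14]. The new ingredients are the analysis of this estimator through quadratic variation and the randomized audits of Sec. 4.2.

## 2 Preliminary and Problem Formulation

**Episodic Tabular RL.** The states form disjoint layers $\mathcal S_1,\dots,\mathcal S_H$, each of size at most $S$. Each state has at most $A$ actions. The initial state has a fixed distribution, rewards are random in $[0,1]$, and all values vanish at step $H+1$. For a pair $z=(s,a)$, we write $r(z)$ for its mean reward and $\mathbb PV(z)$ for the mean of $V$ at the next state. Unmarked quantities refer to the target $M_{\rm Hi}$.

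**Gaps and Variances.** The gap is $\Delta(s,a)=V^*(s)-Q^*(s,a)$, and $\Delta_{\min}$ is the smallest positive gap. We assume that one exists. Let $\mathrm{Var}(z)$ be the variance of the reward plus $V^*$ at the next state. For $z$ at step $h$, put
$$\mathbb V(z)=\max_\pi\mathbb E^\pi\Big[\sum_{h'\ge h}\mathrm{Var}(z_{h'})\,\Big|\,z_h=z\Big],\qquad \mathbb V(s)=\max_a\mathbb V(s,a).$$
Let $\mathbb V$ be any positive upper bound on these numbers. It is not known to the learner, and $\mathbb V=H^2$ is always valid (Lem. B.2).

**Performance Measure.** The expected regret over $K$ episodes is $\mathrm{Regret}_K=\mathbb E\sum_{k\le K}\sum_h\Delta(z^k_h)$. Policies may be randomized and history-dependent.

**Frequently Used Notations.** We write $x_+=x\vee0$. The symbols $\lesssim$ and $C$ hide absolute constants. In the main text, $\Lambda=\log(eH^2/\Delta_{\min})$.

### 2.1 Assumption and Characterization of Mismatched Pairs

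We represent solved sources by a known *advice operator* $\mathcal T$. For a pair $z$ at step $h$ and a function $V:\mathcal S_{h+1}\to[0,H-h]$, it returns a number $\mathcal TV(z)\ge0$ that is nondecreasing in $V$. There are three basic examples.

- A source model gives $\mathcal TV=r_{\rm Lo}+\mathbb P_{\rm Lo}V$.
- A value prediction gives an operator that ignores $V$, such as $\mathcal TV(s,a)=V^*_{\rm Lo}(s)$ or $Q^*_{\rm Lo}(s,a)$.
- Several sources give $\mathcal T=\min_w\mathcal T_w$.

**Assumption 1 (Dominance).** For some deterministic policy $\pi^*$ that is optimal at every state, $\mathcal TV^*(s,\pi^*(s))\ge V^*(s)$ for all $s$.

For the prediction $V^*_{\rm Lo}$, this is OVD [1] without slack, and a known slack can be added to $\mathcal T$. For a source model, it says that errors at optimal actions are optimistic. Errors at other actions are arbitrary.

**Definition 2.1 (Mismatched Pairs).** Given a tolerance $\eta\ge0$, a pair $z$ is *matched* if $\mathcal TV(z)\le r(z)+\mathbb PV(z)+\eta$ for all $V\ge V^*$. The set of the other pairs is denoted by $\mathcal F$.

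For a source model, $\mathcal F$ contains only pairs at which the two models differ. It can be tiny even when their optimal values differ almost everywhere. With several sources, a pair is matched as soon as one source matches it.

## 3 Lower Bound Results: The Price of a Mismatched Pair

Some condition like Assump. 1 is needed for a bound in terms of $\mathcal F$ (compare [6]). Suppose that only arm 1 pays in a source bandit, and only one unknown other arm pays in the target. The models differ at two pairs and have equal optimal values, yet the regret is $\Omega(A\wedge K)$.

The next result gives the benchmark under Assump. 1. Its proof, in Appx. A, embeds a bandit as in [3, 4].

**Proposition 3.1.** Let $H\ge3$, $n\ge2$, $0<\Delta_0\le (H-2)/4$ and $\Delta_1,\dots,\Delta_n\in\{0\}\cup[\Delta_0,(H-2)/4]$. There are a known source model and a family of targets, all satisfying Assump. 1 with $|\mathcal F|=n$ at $\eta=0$, such that:

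1. One target has $\Delta_{\min}\ge\Delta_0$ and gaps $\Delta_1,\dots,\Delta_n$ on $\mathcal F$. Every algorithm whose regret is $K^{o(1)}$ throughout the family satisfies, on this target,
$$\liminf_{K\to\infty}\frac{\mathrm{Regret}_K}{\log K}\ge\sum_{i=1}^n\frac{(H-2)^2}{4(\Delta_i\vee\Delta_0)}.$$
2. For $K\ge n$, every algorithm has regret $\Omega(H\sqrt{nK})$ on some target in the family.

On the instance in part 1, the bound is also $\Omega\big(\sum_{\Delta(z)>0}H^2/\Delta(z)+H^2|Z_{\rm mul}|/\Delta_{\min}\big)$. This gives the last row of the table.

## 4 Optimal Regret with and without Solved Sources

### 4.1 Main Results

Alg. 1 below has a *guided* mode, which uses $\mathcal T$, and an *unguided* mode. Neither mode knows $\mathcal F$, $\mathbb V$ or any gap. In this section we take $\delta=1/(HK)$. The proofs are in Appx. B.

**Theorem 4.1 (Transfer from Solved Sources).** Under Assump. 1, the guided mode satisfies
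$$\mathrm{Regret}_K=\tilde O\big(\sqrt{\mathbb V|\mathcal F|K}+H^2|\mathcal F|\big)+O(H\eta K+1).$$
If $\eta\le\Delta_{\min}/(64H)$, and in particular if $\eta=0$, it also satisfies
$$\mathrm{Regret}_K\lesssim 1+\Lambda^7\log(2SAHK)\sum_{z\in\mathcal F}\Big(\frac{\mathbb V}{\Delta(z)\vee\Delta_{\min}}+H^2\Big).$$

Matched pairs carry no burn-in cost. If every pair is mismatched, the leading term is still the minimax rate $\tilde O(\sqrt{H^3SAK})$.

**Corollary 4.2 (Transfer under OVD).** Let $v\ge V^*$ be known, and let $\pi_{\rm Lo}$ be a deterministic source policy. Run the guided mode with $\mathcal TV(s,a)=v(s)$, choosing $\pi_{\rm Lo}(s)$ whenever it is allowed. Then Thm. 4.1 holds with $\mathcal F$ replaced by the set of pairs at states with $Q^*(s,\pi_{\rm Lo}(s))<v(s)-\eta$.

**Theorem 4.3 (No Source).** On every MDP, the unguided mode started from $D=\emptyset$ satisfies
$$\mathrm{Regret}_K\lesssim\Lambda^7\log(2SAHK)\Big[\sum_{\Delta(z)>0}\Big(\frac{\mathbb V}{\Delta(z)}+H^2\Big)+|Z_{\rm mul}|\Big(\frac{\mathbb V}{\Delta_{\min}}+H^2\Big)\Big].$$
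It also satisfies $\mathrm{Regret}_K=\tilde O(\sqrt{\mathbb VSAHK}+SAH^3)$.

### 4.2 Technical Challenges and Algorithm Design

Let $J=2^L$ be the smallest power of two that is at least $128H\log_2(4H)$. Let $\iota=\lceil\log(8SAH(L+2)K^2/\delta)\rceil$. For a list of $n$ numbers with empirical variance $\hat s^2$, define
$$\mathrm{rad}=c_0\big(\hat s\sqrt{\iota/n}+H\iota/n\big),$$
where $c_0$ is the absolute constant of Lem. B.3.

The algorithm keeps bounds $\underline Q$ and $\overline Q$, a value estimate $\overline V$, and a growing set $D$ of *settled* states. Each settled state has a fixed action. A subscript $k$ denotes the value at the start of episode $k$.

An action $a$ is *active* at $s$ if $\overline Q(s,a)\ge\max_b\underline Q(s,b)$. The *width* of $s$ is the largest value of $\overline Q-\underline Q$ among its active actions, or zero if there are none.

For a trajectory from a pair at step $h$, let $\tau$ be the first later step whose state is outside $D_k$, with $\tau=H+1$ if there is none. The *backup* of episode $k$ is the function
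$$Y^k=r_h+\dots+r_{\tau-1}+\overline V_k(s_\tau)\in[0,H].$$
Since $D$ only grows, $Y^k$ can also be evaluated on trajectories of later episodes.

---

**Algorithm 1: Multilevel Optimism with Audits**

**Input:** $K$, $\delta$, and either $(\mathcal T,\eta)$ (guided) or a set $D$ with actions (unguided).

**Initialize:** $\overline Q=H-h+1$ at step $h$, and $\underline Q=0$. In the guided mode, $D$ stays empty. In the unguided mode, add all single-action states to $D$.

For $k=1,\dots,K$:

1. **Base policy.**
   - *Guided:* compute $\overline V(s)=\max_a\min\{\overline Q(s,a),\mathcal T\overline V(s,a)\}$ backwards. Let $\pi_k(s)$ be any action within $\eta$ of this maximum.
   - *Unguided:* set $\overline V(s)=\max_a\overline Q(s,a)$. Let $\pi_k$ take the settled action on $D$ and a maximizer elsewhere.
2. **Play.**
   - *Guided:* follow $\pi_k$.
   - *Unguided:* draw a threshold equal to $\infty$ with probability $\frac12$, and to $H2^{-j}$ with probability $\frac1{2j(j+1)}$ for $j\ge1$. Follow $\pi_k$ until an unsettled state has width at least the threshold. There, *audit*: play the widest active action. Then draw a fresh threshold and continue in the same way. The audit is *clean* if the fresh threshold is $\infty$.
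3. **Upper bounds.** Split the visits to each pair $z$ at an unsettled state into blocks $t=0,1,\dots$ of sizes $\iota2^{\lfloor t/J\rfloor}$. Let $Y_t$ be the backup of the episode in which block $t$ starts. When a block $t\ge J$ ends, put $t_j=t-2^j+1$ and write
$$Y_t=\sum_{j=0}^Lg_j,\qquad g_j=Y_{t_j}-Y_{t_{j+1}}\ \ (j<L),\qquad g_L=Y_{t_L}.$$
Evaluate $g_j$ on the visits in blocks $t_j,\dots,t$, obtaining $\mathrm{mean}_j$ and $\mathrm{rad}_j$. Set $\overline Q(z)\leftarrow\overline Q(z)\wedge\big(\sum_j(\mathrm{mean}_j+\mathrm{rad}_j)\big)_+$.
4. **Lower bounds (unguided).** Split the clean audits of each $z$ into batches of sizes $1,2,4,\dots$. When a batch ends, use its returns from $z$ to the end of the episode to set $\underline Q(z)\leftarrow\underline Q(z)\vee(\mathrm{mean}-\mathrm{rad})$.
5. **Settle (unguided).** Add to $D$ each unsettled state with exactly one active action, together with that action.

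---

The running time is polynomial, given access to $\mathcal T$. The design addresses two difficulties.

**A moving backup on a large state space.** Estimating the transition law of a pair costs a factor $S$. Using only the most recent $1/H$ fraction of its samples, as Q-learning does, multiplies the variance by $H$. Step 3 avoids both losses by estimating the change over $2^j$ blocks from $2^j$ fresh blocks. The backups form a bounded supermartingale, even as states become settled. Their squared changes are therefore summable at every scale, and short windows see only small changes on average.

**Settling states without leaving optimism.** An optimistic policy may never certify an action, and this causes the term $S/\Delta_{\min}$. Always playing the widest action gives certificates, but may lose a gap at each of the $H$ steps. Step 2 makes at most one audit per episode in expectation. The random threshold ensures that every scale of width is audited often enough.

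## 5 Robust Tiered RL with Multiple Low-Tier Tasks

Now $W\ge1$ unknown sources $M_1,\dots,M_W$ are learned in parallel with the target. Every task runs one episode per round, and $K$ is unknown. Let $d^*_w(s)$ and $d^*_{\rm Hi}(s)$ be the occupancies of the optimal policies, and let $d_{\min}$ be their smallest positive value. In this section, $\Delta_{\min}$ is the minimum over all tasks.

**Assumption 2.** Every state of every task has a unique optimal action. Whenever $d^*_w(s)>0$, we have $V^*_w(s)\ge V^*_{\rm Hi}(s)-\Delta_{\min}/4$. The learner knows some $\tilde\Delta\in(0,\Delta_{\min}]$.

These are the three assumptions of [1], with at least as much slack in OVD. Call $s$ *transferable* if $d^*_{\rm Hi}(s)>0$ and some $w$ satisfies $d^*_w(s)>0$ and $V^*_w(s)\le V^*_{\rm Hi}(s)+\tilde\Delta/4$. This includes the transferable states in the multi-source definition of [1], for every $\lambda$.

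Let $\mathcal N$ be the set of non-transferable states that can be reached by a policy acting optimally at all transferable states. Let $\mathcal S$ be the set of all states. For a task $M$ and $\mathcal X\subseteq\mathcal S$, define, with the gaps and variance of $M$,
$$\mathcal C_M(\mathcal X)=\sum_{s\in\mathcal X}\ \sum_{a:\Delta(s,a)>0}\Big(\frac{\mathbb V}{\Delta(s,a)}+H^2\Big).$$

**Theorem 5.1 (Parallel Transfer).** Under Assump. 2, Alg. 2 satisfies, for all $K$ and $w$,
$$\mathrm{Regret}_K(M_w)\lesssim\Lambda^7\,\mathcal C_{M_w}(\mathcal S)\log(2SAHWK),$$
$$\mathrm{Regret}_K(M_{\rm Hi})\lesssim\Lambda^7\Big[\mathcal C_{M_{\rm Hi}}(\mathcal N)\log(2SAHWK)+\mathcal C_{M_{\rm Hi}}(\mathcal S)\log\frac{2SAH^2W}{\tilde\Delta\,d_{\min}}\Big].$$

In particular, the regret of the target is bounded when $\mathcal N=\emptyset$. By Prop. 3.1, the price $H^2/\Delta$ on $\mathcal N$ cannot be improved in general, even if the sources are known. The proof is in Appx. C. As in [1] and [15], the algorithm certifies an action by comparing its value with an externally supplied optimal value.

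---

**Algorithm 2: Parallel Transfer**

Let $K_0=2SAH(W+1)$, $K_{i+1}=K_i^2$, $\delta_i=K_i^{-4}$ and $D^{(0)}=\emptyset$. In phase $i$, every task makes two runs of the unguided mode with parameters $(K_i,\delta_i)$.

1. The first run starts from $\emptyset$ in a source and from $D^{(i)}$ in the target. Let $D$ be the task's final settled set.
2. The second run starts from $D$. Whenever it reaches $s\in D$ without having left $D$, record the reward $R^-$ collected from $s$ until it leaves $D$ or the episode ends. Let $R^+$ be $R^-$ plus the number of steps then remaining. From $n$ records at $s$, form
$$\mathrm{LCB}(s)=\mathrm{mean}(R^-)-H\sqrt{\iota/n},\qquad\mathrm{UCB}(s)=\mathrm{mean}(R^+)+H\sqrt{\iota/n}.$$
If there are no records, these are $-\infty$ and $+\infty$.
3. Set $D^{(i+1)}=\{s:\mathrm{LCB}_{\rm Hi}(s)\ge\min_w\mathrm{UCB}_w(s)-\tilde\Delta/2\}$, with the settled actions of the target.

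---

## 6 Conclusion and Future Work

Under dominance, transfer from solved sources costs as much as learning the mismatched pairs alone. The same analysis gives the optimal gap-dependent rate without sources and in both tiers of Tiered RL.

Three limitations remain. Optimality holds in the worst case for each gap profile, and not instance by instance. We have not optimized the factor $\Lambda^7$. Finally, our lower bounds match the additive $H^2$ per pair only when the gaps are $O(1)$ or, in the gap-free bound, when $K\gtrsim H^2|\mathcal F|$.

## A Proof for the Lower Bound

An *arm* with parameter $p$ is a pair that leads, with probability $p$, to a corridor of single-action states paying $H-2$ in total. Otherwise it leads to a corridor paying nothing.

The initial state has a reference arm with $p=1/2$, and an arm $i$ for each $\Delta_i>0$. If some $\Delta_i$ vanish, one more action leads to a state that has an arm $i$ for each of them. The targets have arbitrary parameters $p_1,\dots,p_n\in(0,3/4]$, and the source has distinct parameters in $(3/4,1)$. Thus Assump. 1 and OVD hold, and $\mathcal F$ consists of the arms $1,\dots,n$.

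Each episode is one pull of a Bernoulli bandit with rewards scaled by $H-2$. For part 1, take $p_i=\frac12-\frac{\Delta_i\vee\Delta_0}{H-2}$, which gives the required gaps. By the Lai–Robbins bound [16, Ch. 16], arm $i$ is pulled at least $(1-o(1))\log K/\mathrm{kl}(p_i,\frac12)$ times in expectation. Each pull costs $\Delta_i\vee\Delta_0$, and $\mathrm{kl}(p,\frac12)\le4(p-\frac12)^2$.

Part 2 is the $\Omega(\sqrt{nK})$ lower bound for Bernoulli bandits in which one unknown arm has mean slightly above $1/2$ and all others have mean $1/2$ [16, Ch. 15]. ∎

## B Proofs for Section 4

We treat both modes together.

- In the guided mode, let $\gamma(z)=\Delta(z)$.
- In the unguided mode, let $\eta=0$, let $\mathcal F$ be the set of pairs at initially unsettled states, and let $\gamma(s,a)=|Q^*(s,a)-\max_{b\ne a}Q^*(s,b)|$.

Fix $\varepsilon\in(0,H]$ with $\eta\le\varepsilon/(64H)$. In this appendix,
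$$\Lambda=\log\frac{eH^2}{\varepsilon},\qquad\chi=\mathbb I[\varepsilon>\Delta_{\min}],\qquad c(z)=\frac{\mathbb V}{\gamma(z)\vee\varepsilon}+H^2,\qquad\mathcal C=\sum_{z\in\mathcal F}c(z).$$

**Theorem B.1 (Detailed Version).** Suppose that Assump. 1 holds (guided), or that the initially settled actions are optimal (unguided). Then
$$\mathrm{Regret}_K\lesssim\Lambda^7\iota\,\mathcal C+\chi\varepsilon K+\delta HK.$$
Pairs that are almost surely never played in a good episode, as defined below, may be omitted from $\mathcal C$.

### B.1 Some Basic Lemmas

**Lemma B.2.** A supermartingale $(X_i)$ with values in $[0,H]$ satisfies $\sum_i\mathbb E(X_{i+1}-X_i)^2\le H^2\wedge2H\,\mathbb EX_0$.

*Proof.* The process $H-X_i$ is a nonnegative submartingale, so $\mathbb E(X_{i+1}-X_i)^2\le\mathbb E(H-X_{i+1})^2-\mathbb E(H-X_i)^2$. The sum is therefore at most $H^2-\mathbb E(H-X_0)^2$. ∎

Applied to the accumulated reward plus $V^*$, the lemma gives $\mathbb V(z)\le H^2$.

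**Lemma B.3.** Let $X_1,\dots,X_n\in[-H,H]$ be adapted, and let $\mathbb E_i$ condition on the past of $X_i$. Put $v=\min_{|c|\le H}\frac1n\sum_i\mathbb E_i(X_i-c)^2$. For a suitable absolute $c_0$, with probability at least $1-8ne^{-\iota}$,
$$\Big|\frac1n\sum_i(X_i-\mathbb E_iX_i)\Big|\le\mathrm{rad}\lesssim\sqrt{v\iota/n}+H\iota/n.\tag{1}$$

*Proof.* We use Freedman's inequality in the following form [17]. For martingale differences $\xi_i\le b$ and fixed $\beta\in(0,1/b]$, we have $\sum\xi_i\le\beta\sum\mathbb E_i\xi_i^2+\iota/\beta$ with probability at least $1-e^{-\iota}$.

Apply it, with both signs and $\beta=1/(8H^2)$, to the centered variables $(X_i-c)^2$, for each of the $2n+1$ multiples $c$ of $H/n$ in $[-H,H]$. This gives
$$\Big|\sum(X_i-c)^2-\sum\mathbb E_i(X_i-c)^2\Big|\le\tfrac12\sum\mathbb E_i(X_i-c)^2+8H^2\iota.$$
Rounding $c$ to the grid changes each sum by at most $4H^2$. Since $\hat s^2=\min_c\frac1n\sum(X_i-c)^2$, we obtain $v\lesssim\hat s^2+H^2\iota/n$ and $\hat s^2\lesssim v+H^2\iota/n$.

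Next, apply the inequality to $\pm(X_i-\mathbb E_iX_i)$ with $\beta=2^{-j}/H$, $1\le j\le n$. The best $j$ bounds the left side of (1) by $C(\sqrt{v\iota/n}+H\iota/n)$. Together these estimates give (1). ∎

Call episode $k\le K+1$ *good* if (1) holds for every list used before it starts. This event is determined by the past.

Each $g_j$ is fixed before its window starts, and settled actions never change. So every sample in the window has the conditional law of $g_j$ on a fresh trajectory. For each pair there are at most $K(L+2)$ possible lists, each of a deterministic length at most $K$. Pad unfinished lists with zeros. A union bound then shows that all episodes are good with probability at least $1-\delta$.

Freeze the history before episode $k$. Let $\mathbb E_z$ denote expectation over a fresh trajectory from $z$ that takes the settled actions.

**Lemma B.4 (Validity).** If episode $k$ is good, then:

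1. $\underline Q_k\le Q^*\le\overline Q_k$, $V^*\le\overline V_k$, and all settled actions are optimal.
2. Under $\mathbb E_z$, the sequence $Y^1,\dots,Y^k$ is a supermartingale for the filtration that reveals the trajectory up to the successive stopping steps $\tau$.
3. $\overline Q_k(z)\ge\mathbb E_zY^k$.

*Proof.* In both modes, $\overline Q\ge Q^*$ implies $\overline V\ge V^*$, and $\overline V_k$ is nonincreasing in $k$. In the guided mode this follows by backward induction from Assump. 1 and the monotonicity of $\mathcal T$. The case $k=1$ is now immediate.

Suppose that the claims hold for $k$ and that $k+1$ is good. By (1), each new upper estimate is at least $\mathbb E_zY^{k'}$ for some $k'\le k$. Hence
$$\overline Q_{k+1}(z)\ge\mathbb E_zY^k\ge Q^*(z).\tag{2}$$
Returns from $z$ have conditional mean at most $Q^*(z)$, so $\underline Q_{k+1}\le Q^*$. Optimal actions therefore stay active, which proves claim 1.

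We prove claim 2 by backward induction on the step of $z$. Let $s$ be the state at which $Y^k$ stops. If $s$ is not newly settled, then $Y^{k+1}\le Y^k$. Otherwise, let $z'$ be its settled pair. The remainder of $Y^{k+1}$ has conditional mean
$$\mathbb E_{z'}Y^{k+1}\le\mathbb E_{z'}Y^k\le\overline Q_{k+1}(z')\le\overline V_k(s),$$
by the backward induction and (2). This proves claim 2. Claim 3 follows from claim 2 and (2). ∎

### B.2 Clipped Errors

From now on, all episodes are good and at most $K$, and we usually drop the index $k$. Define
$$e(s)=\overline V(s)-V^*(s),\qquad\Xi=e(s_\tau),\qquad\mu(z)=\mathbb E_z\Xi,\qquad\sigma^2(z)=\mathbb E_z\sum_{h\le h'<\tau}\mathrm{Var}(z_{h'}).$$
Since settled actions are optimal, $Y^k-\Xi^k$ is a martingale in $k$ with mean $Q^*(z)$ and variance $\sigma_k^2(z)\le\mathbb V$. By Lem. B.4, $\Xi^k\in[0,H]$ is then a supermartingale. Thus $\mu_k(z)$ is nonincreasing and $\sigma_k^2(z)$ is nondecreasing in $k$.

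Call $z$ *tracked* if $z\in\mathcal F$ and its state is unsettled. Put $x(z)=\overline Q(z)-Q^*(z)$ for tracked pairs, so that $x(z)\ge\mu(z)$. Put $x(z)=\mu(z)$ for matched pairs in the guided mode, and $x(z)=0$ at settled states. For every unsettled $s$ and $z=(s,\pi_k(s))$, Step 1 and Def. 2.1 give
$$e(s)+\Delta(z)\le x(z)+2\eta.\tag{3}$$

At step $h$, define the clipping levels
$$\theta(z)=\frac{(1-\chi)\varepsilon}{32}\Big(\frac{\mathbb V(z)}{\mathbb V}+\frac{2(H-h)+1}H\Big),\qquad\theta(s)=\frac{(1-\chi)\varepsilon}{32}\Big(\frac{\mathbb V(s)}{\mathbb V}+\frac{2(H-h)+2}H\Big).$$
They are at most $3\varepsilon/32$. Let $\nu(z)=\sigma^2(z)/\mathbb V+1/H$. Since $\mathbb V(z)\ge\sigma^2(z)+\mathbb E_z\mathbb V(s_\tau)$,
$$\theta(z)\ge(1-\chi)\varepsilon\nu(z)/32+\mathbb E_z\theta(s_\tau).\tag{4}$$
The stretches between consecutive unsettled states are disjoint. So, from any pair and under any policy that takes the settled actions,
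$$\mathbb E\sum_{h:\ s_h\notin D}\nu(z_h)\le2.\tag{5}$$

Define the clipped errors and the *residual* $b$ by
$$\tilde x(z)=(x(z)-\theta(z))_+,\qquad\tilde e(s)=(e(s)-\theta(s))_+,\qquad b(z)=\big(\tilde x(z)-\mathbb E_z\tilde e(s_\tau)\big)_+.$$
By (4) and Jensen's inequality, $b(z)=0$ unless $z$ is tracked.

Let $B(z)$ be the expected sum of $b$ when one plays $z$ and then follows $\pi_k$. Let $G(z)=Q^*(z)-Q^{\pi_k}(z)$. We also add a dummy pair $z_0$ that leads to the initial state and has $\tilde x=b=\Delta=0$.

**Lemma B.5.** Every pair satisfies $\tilde x(z)+G(z)/2\le B(z)+\chi\varepsilon$.

*Proof.* For $s$ and $z$ as in (3), we claim that
$$\tilde e(s)+\Delta(z)/2\le\tilde x(z)+2\chi\eta.$$
For $\chi=1$ this follows directly from (3). For $\chi=0$, the gap is zero or at least $\varepsilon$, so the left side is at most $(e(s)+\Delta(z)-\theta(s))_+$. The claim then follows from (3) and $\theta(s)\ge\theta(z)+2\eta$.

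For any pair $z$, let $z_\tau=(s_\tau,\pi_k(s_\tau))$. Then $G(z)=\mathbb E_z[\Delta(z_\tau)+G(z_\tau)]$, and hence
$$\tilde x(z)+G(z)/2\le b(z)+2\chi\eta+\mathbb E_z\big[\tilde x(z_\tau)+G(z_\tau)/2\big].$$
Iterate at most $H$ times. ∎

### B.3 Analysis of the Multilevel Estimator

Let $\kappa=c_1/\Lambda^3$, where the absolute constant $c_1\le1/32$ is chosen in Sec. B.4. Put
$$\lambda(z)=\kappa\,(\gamma(z)\vee\varepsilon).$$

**Lemma B.6 (Tracking).** Fix $z$, and let $n=1,\dots,N$ enumerate its visits in good episodes while it is tracked. Write $\tilde x(n)$, $\mu(n)$ and $\nu(n)$ for the values at visit $n$. With $\lambda=\lambda(z)$ and $\theta=\theta(z)$,
$$\sum_n\Big(\tilde x(n)-\big(\mu(n)+\lambda\nu(n)-\theta\big)_+\Big)_+\le\frac1{8H}\sum_n\tilde x(n)+C\frac{\Lambda^4\iota}{\kappa}\,c(z).$$

*Proof.* A subscript $t$ refers to the first visit of block $t$. *Epoch* $i$ consists of the blocks $iJ,\dots,(i+1)J-1$, and has $N_i=J\iota2^i$ visits when complete. Epochs 0 and 1 contribute at most $3J\iota H\lesssim\Lambda\iota H^2$.

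Fix an epoch $i\ge2$ that has begun. Let $\alpha$ be the value of $x$ at the last visit of epoch $i-2$, and let $\tilde\alpha=(\alpha-\theta)_+$. Since $x$ is nonincreasing, all later visits have $\mu\le x\le\alpha$, and
$$N_i\tilde\alpha\le4\sum_{n\in\text{epoch }i-2}\tilde x(n).\tag{6}$$
If $\tilde\alpha=0$, the epoch contributes nothing. So assume $\tilde\alpha>0$.

Consider the indices $t$ for which block $t+1$ lies in epoch $i$ and contains one of the $N$ visits. Since $\nu_t\in[1/H,1+1/H]$ is nondecreasing, these indices split into at most $\log_2(4H)$ intervals $I$. On each interval, $\bar\nu\le\nu_t<2\bar\nu$ for some $\bar\nu\ge1/H$. Fix one interval. By (1), every visit $n$ in block $t+1$ satisfies
$$x(n)\le\mu_t+R_t,\qquad R_t=2\sum_{j=0}^L\mathrm{rad}_j.\tag{7}$$

**Step 1: quadratic variation.** For $j<L$, define
$$p_{t,j}=\sigma^2_{t_j}-\sigma^2_{t_{j+1}},\qquad q_{t,j}=\mathbb E_z(\Xi_{t_j}-\Xi_{t_{j+1}})^2.$$
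Also put $p_{t,L}=\sigma^2_{t_L}$ and $q_{t,L}=\mathbb E_z\Xi_{t_L}^2$. Martingale increments are orthogonal, so the variance of $g_j$ is at most $2p_{t,j}+2q_{t,j}$. All indices $t_j$ are at least $(i-1)J$.

Fix $j<L$ and let $t\in I$ run through one residue class modulo $2^j$. The intervals $[t_{j+1},t_j]$ then follow one another without overlap. So the $p_{t,j}$ telescope to at most $2\bar\nu\mathbb V$, and the $q_{t,j}$ sum to at most $2H\alpha$ by Lem. B.2. For $j=L$ there are at most $2^L$ indices $t$, and each satisfies these two bounds by itself.

With $p_t=\sum_j2^{-j}p_{t,j}$ and $q_t=\sum_j2^{-j}q_{t,j}$, and since $L+1\lesssim\Lambda$, we get
$$\sum_{t\in I}p_t\lesssim\Lambda\bar\nu\mathbb V,\qquad\sum_{t\in I}q_t\lesssim\Lambda H\alpha.\tag{8}$$

**Step 2: the radii.** Window $j$ has at least $\iota2^{i+j-1}$ samples. By (1) and Cauchy–Schwarz,
$$R_t\lesssim\sqrt{\Lambda(p_t+q_t)2^{-i}}+H2^{-i}.$$
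The AM–GM inequality gives
$$R_t\le\frac{\lambda\bar\nu}2+\frac{\kappa\alpha}{2H}+R'_t,\qquad R'_t=C2^{-i}\Big(\frac{\Lambda p_t}{\lambda\bar\nu}+\frac{\Lambda Hq_t}{\kappa\alpha}+H\Big).$$
Since $\alpha=\tilde\alpha+\theta$ and $\kappa\theta/H\le\lambda\bar\nu$,
$$R_t\le\lambda\bar\nu+\frac{\kappa\tilde\alpha}{2H}+R'_t.\tag{9}$$
By (8), the sum of $R'_t$ over the visits belonging to $I$ is at most
$$\iota2^i\sum_{t\in I}R'_t\lesssim\iota\Big(\frac{\Lambda^2\mathbb V}\lambda+\frac{\Lambda^2H^2}\kappa+JH\Big)\lesssim\frac{\Lambda^2\iota}\kappa\,c(z).$$

Using $v\le H^2$ in (1) also gives $R_t\lesssim H2^{-i/2}$. After $O(\log(eH^2/(\kappa\varepsilon)))=O(\Lambda)$ epochs, this is below $\kappa\varepsilon/H\le\lambda\bar\nu$, and (9) holds with $R'_t=0$. There are $O(\Lambda)$ intervals per epoch, so the terms $R'_t$ contribute $O(\Lambda^4\iota c(z)/\kappa)$ in total.

**Step 3: the delay.** Let $\psi(y)=(y-\theta)_+\wedge\tilde\alpha$, which is nondecreasing and 1-Lipschitz. Put $\psi_t=\psi(\mu_t+\lambda\bar\nu)$, or $\psi_t=0$ if block $t$ contains none of the $N$ visits. For $n$ in block $t+1$, (7) and (9) give
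$$\tilde x(n)=\psi(x(n))\le\psi_t+\frac{\kappa\tilde\alpha}{2H}+R'_t.$$
The monotonicity of $\mu$ and $\nu$ gives $(\mu(n)+\lambda\nu(n)-\theta)_+\ge\psi_{t+2}$.

The differences $\psi_t-\psi_{t+2}$ are nonnegative, and their sum over $I$ is at most $2\tilde\alpha$. Each block has $N_i/J$ visits. Apart from the terms $R'_t$, epoch $i$ therefore contributes at most
$$\Big(\frac{2\log_2(4H)}J+\frac\kappa{2H}\Big)N_i\tilde\alpha\le\frac{N_i\tilde\alpha}{32H}.$$
Apply (6) and sum over $i$. ∎

### B.4 Analysis of the Regret

Define
$$\Gamma=\mathbb E\sum_{k,h}b(z_h^k)+\chi\varepsilon K<\infty.$$

A *root* is an occurrence of $z_0$ or of an audited pair. Its *segment* consists of the root and the subsequent steps before the next audit. Given a root $\rho$, its segment is an initial part of a trajectory that starts at $\rho$ and follows $\pi_k$. Hence, for every $F\ge0$ determined at the start of each episode,
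$$\mathbb E\sum_{k,h}F(z_h^k)\le\mathbb E\sum_\rho\mathbb E^{\pi_k}\Big[\sum_hF(z_h)\,\Big|\,\text{start at }\rho\Big].\tag{10}$$

With conditional probability at least $1/2$, a root is followed by an infinite threshold. We count this as certain in the guided mode. It happens at most once per episode, and the rest of that episode follows $\pi_k$. Therefore
$$\mathbb E\sum_\rho1\le2K,\qquad\mathbb E\sum_\rho\big(B(\rho)+\chi\varepsilon\big)\le2\Gamma.\tag{11}$$
Apply (10) and Lem. B.5 to each of the $H$ layers. With (11), this gives
$$\mathbb E\sum_{k,h}\tilde x(z_h^k)\le2H\Gamma.\tag{12}$$

In the unguided mode, an unsettled state $s$ has at least two active actions. These include its optimal actions and the action played. If its width is $y$, any two active actions $a,a'$ satisfy
$$Q^*(s,a)\ge\overline Q(s,a)-y\ge\underline Q(s,a')-y\ge Q^*(s,a')-2y.$$
Consequently,
$$\Delta(s,a)\le\gamma(s,a)\le2y\quad\text{for every active }a.\tag{13}$$

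Call an audit *large* if its width is at least $\varepsilon/4$. Let $\Omega$ be the expected sum of the widths of all large audits. In the guided mode, $\Omega=0$.

**Lemma B.7 (Cost of Audits).** $\Omega\lesssim\Gamma+\Lambda\iota\,\mathcal C$.

*Proof.* Each audit is clean with probability $1/2$, so it suffices to count the clean ones. Fix $z$ and put $\bar\gamma=\gamma(z)\vee\varepsilon$. Since $\overline Q(z)-\underline Q(z)$ is nonincreasing, the large clean audits of $z$ form an initial segment of its clean audits. By (13), their widths satisfy $y\ge\bar\gamma/4$. Batches of size at most $2\iota$ contribute $O(H\iota)$.

The return of a clean audit equals $Q^*(z)+M-\Sigma$. Here $M$ is a sum of martingale differences with $\mathbb EM^2\le\mathbb V$, and $\Sigma$ is the sum of the later gaps, which has mean $G(z)$. The distance of the return from $Q^*(z)$ is at most $|M|+(\Sigma\wedge H)$. Its second moment about $Q^*(z)$ is therefore at most $2\mathbb V+2HG(z)$.

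Consider a large audit in a batch of size $2^i>2\iota$. Let $\bar G$ be the average of $G(z)$ over the previous batch. By (1) and AM–GM,
$$y=x(z)+Q^*(z)-\underline Q(z)\le\tilde x(z)+\theta(z)+C\bar G+C\sqrt{\mathbb V\iota2^{-i}}+CH\iota2^{-i}.$$
We have $\theta(z)\le3y/8$. Each of the last two terms can also be absorbed into the left side when it is at most $\bar\gamma/32\le y/8$.

Over the remaining batches, the square-root term sums geometrically to $O(\mathbb V\iota/\bar\gamma)$. The last term contributes $O(H\iota)$ in each of $O(\Lambda)$ batches. The terms $\bar G$ sum to at most twice the sum of $G(z)$ over the audits of $z$. Hence
$$\Omega\lesssim\mathbb E\sum_\rho\big(\tilde x(\rho)+G(\rho)\big)+\Lambda\iota\,\mathcal C.$$
Lem. B.5 and (11) finish the proof. ∎

**Lemma B.8 (Large Gaps Are Rarely Met).** Let $u\in[\varepsilon,H)$. Let $P_u(\rho)$ be the probability that the trajectory of $\pi_k$ from $\rho$, including $\rho$, contains a tracked pair with $\gamma>u$. Then
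$$u\,\mathbb E\sum_\rho P_u(\rho)\lesssim\Gamma+\Lambda^2\Omega.$$

*Proof.* In the guided mode, such a pair has $\tilde x\ge\Delta-2\eta-\theta\ge u/2$, by (3). Lem. B.5 at the first such pair gives $uP_u(\rho)/2\le B(\rho)+\chi\varepsilon$. Now use (11).

In the unguided mode, the state of such a pair has width above $u/2$, by (13). If the root itself is such a pair, it is a large audit, and these roots contribute at most $2\Omega$.

After any other root, the threshold lies in $(u/4,u/2]$ with probability $\gtrsim\Lambda^{-2}$. Given this, with probability at least $P_u(\rho)$ the segment is followed by an audit of width above $u/4\ge\varepsilon/4$. Distinct roots give distinct audits, so these roots contribute $O(\Lambda^2\Omega)$. ∎

**Proof of Theorem B.1.** Let $\Psi$ be the expected sum of $\gamma(z)\nu(z)$ over all visits to tracked pairs with $\gamma(z)>\varepsilon$. Split these pairs into $O(\Lambda)$ classes $\gamma\in(u,2u]$, with $u=\varepsilon2^j<H$.

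Apply (5) from the first pair of a class onward. It shows that the class contributes at most $4uP_u(\rho)$ to the trajectory from $\rho$. By (10) and Lems. B.7 and B.8,
$$\Psi\lesssim\Lambda^3(\Gamma+\Lambda\iota\,\mathcal C).\tag{14}$$
The constant in (14) does not depend on $c_1$.

For a tracked pair,
$$\big(\mu+\lambda\nu-\theta(z)\big)_+\le\mathbb E_z\tilde e(s_\tau)+\big(\lambda\nu+\mathbb E_z\theta(s_\tau)-\theta(z)\big)_+.$$
So $b(z)$ is at most the summand of Lem. B.6 plus the last term above. By (4), that term is at most $\lambda\nu$, and it vanishes if $\chi=0$ and $\gamma\le\varepsilon$. By (5), its expected total is therefore at most $\kappa\Psi+2\kappa\chi\varepsilon K$.

Sum Lem. B.6 over the pairs and use (12). This yields
$$\Gamma\le\frac\Gamma4+C\frac{\Lambda^4\iota}\kappa\,\mathcal C+\kappa\Psi+2\chi\varepsilon K.$$
By (14), a small enough $c_1$ ensures $\kappa\Psi\le\Gamma/4+\Lambda\iota\,\mathcal C$. We conclude that
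$$\Gamma+\Omega\lesssim\Lambda^7\iota\,\mathcal C+\chi\varepsilon K.\tag{15}$$

By (10), the regret in good episodes is at most $\mathbb E\sum_\rho(G(\rho)+\Delta(\rho))$. We bound this in three parts.

- The terms $G(\rho)$ contribute at most $4\Gamma$, by Lem. B.5 and (11).
- The gaps of large audits contribute at most $2\Omega$, by (13).
- Every other audit has gap below $\varepsilon/2$, and hence gap zero if $\chi=0$. By (11), these contribute at most $\chi\varepsilon K$.

Episodes that are not good add at most $\delta HK$. Finally, Lems. B.6 and B.7 charge $c(z)$ only to pairs visited in good episodes. ∎

**Proofs of Theorems 4.1 and 4.3.** For the gap-dependent bounds, take $\varepsilon=\Delta_{\min}$. In the unguided mode, a unique optimal action has the same $\gamma$ as the second-best action at its state, so it costs no more than that action. A tied optimal action has $\gamma=0$.

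For the gap-free bounds, take $\varepsilon=\max\{64H\eta,\sqrt{\mathbb V|\mathcal F|/K},1/K\}$. If this exceeds $H$, the trivial bound $HK$ suffices. ∎

**Proof of Corollary 4.2.** Suppose that $z=(s,\pi_{\rm Lo}(s))$ satisfies $Q^*(z)\ge v(s)-\eta$. Then $z$ is matched. In a good episode, $\overline Q(z)\wedge v(s)\ge v(s)-\eta\ge\overline V(s)-\eta$. So no other action is played at $s$, and the last sentence of Thm. B.1 applies. ∎

## C Proof for Tiered RL with Multiple Low-Tier Tasks

In phase $i$, we have $\iota\lesssim\log K_i$.

**Step 1: transferred actions are optimal.** The policy inside $D$ is fixed during the second run. Given their number, the records at a state are therefore i.i.d. in $[0,H]$.

If $a$ is the settled action at $s$, then $\mathbb ER^-\le Q^*(s,a)$, whether or not the settled actions are optimal. If they are optimal, then $\mathbb ER^+\ge V^*(s)$, and only states with $d^*(s)>0$ have records.

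Apply Hoeffding's inequality to the records, and Lem. B.4 to the first runs of the sources. With probability $1-O((W+1)\delta_i)$, every $s\in D^{(i+1)}$ and its action $a$ satisfy, for some $w$ with $d^*_w(s)>0$,
$$Q^*_{\rm Hi}(s,a)\ge V^*_w(s)-\tilde\Delta/2\ge V^*_{\rm Hi}(s)-\tfrac34\Delta_{\min}.$$
Hence $a$ is optimal. Errors in earlier phases do not affect this conclusion.

A failure of this event adds $O((W+1)\delta_iHK_{i+1})=O(1/K_i)$ to the expected regret. A wrong settlement during a first run adds no more. These terms have a bounded sum.

**Step 2: transferable states are transferred.** Consider a first run that starts from optimal settled actions. Take $u=\varepsilon=\Delta_{\min}/2$ in Lem. B.8. Optimal actions are unique, so every tracked pair has $\gamma>u$. Thus $P_u(z_0)$ is the probability that $\pi^*$ meets an unsettled state.

Suppose that all episodes are good and that some state with $d^*(s)>0$ is still unsettled at the end of the run. Then $P_u(z_0)\ge d_{\min}$ in all $K_i$ episodes. By Lem. B.8, (15) and Markov's inequality, this event has probability at most
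$$\frac{C\Lambda^9\iota\,\mathcal C}{\Delta_{\min}d_{\min}K_i}.$$

If instead all such states are correctly settled, the second run follows $\pi^*$ throughout. Each of them then has at least $d_{\min}K_i/2$ records, except with probability $SHe^{-d_{\min}K_i/8}$. Moreover, $R^-=R^+$ has mean $V^*(s)$.

Once the Hoeffding radii are at most $\tilde\Delta/16$, every transferable state and its source $w$ satisfy
$$\mathrm{LCB}_{\rm Hi}(s)\ge V^*_{\rm Hi}(s)-\tilde\Delta/8\ge V^*_w(s)-3\tilde\Delta/8\ge\mathrm{UCB}_w(s)-\tilde\Delta/2.$$
Take a union bound over the tasks and the failure events above, including that of Step 1 in phase $i-1$. It gives a number $k_0\ge K_0$, polynomial in $SAH^2W/(\tilde\Delta d_{\min})$, with the following property. If $K_i\ge k_0$, then $D^{(i+1)}$ contains all transferable states with probability at least $1-K_i^{-1/2}$.

**Step 3: summing over phases.** By Thm. B.1, a run of task $M$ that starts from optimal settled actions has regret $O(\Lambda^7\mathcal C_M(\mathcal S)\log K_i+\delta_iHK_i)$. The same bound holds for any initial part of the run. If a target run starts with all transferable states settled, it visits no unsettled state outside $\mathcal N$. In that case $\mathcal S$ can be replaced by $\mathcal N$.

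Over the phases begun by round $K$, we have $\sum_i\log K_i\lesssim\log(K_0K)$. This gives the bound for the sources and the first term for the target.

For the second term, phase 0 and the phases with $K_{i-1}<k_0$ satisfy $\sum_i\log K_i\lesssim\log k_0$. Later failures of Step 2 contribute at most
$$C\Lambda^7\mathcal C_{M_{\rm Hi}}(\mathcal S)\sum_iK_i^{-1/2}\log K_{i+1}\lesssim\Lambda^7\mathcal C_{M_{\rm Hi}}(\mathcal S).$$
The remaining $O(1)$ terms are absorbed, because a task either has $\mathcal C_M(\mathcal S)\ge1$ or has no suboptimal action. ∎
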